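# A Short Proof of the Error Bound for Sparse Multicategory Generalized Distance Weighted Discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract:** Su et al. stated a non-asymptotic $L_2$ error bound for multicategory generalized distance weighted discrimination (MgDWD) with a sparse group lasso penalty. We give a short proof whose only concentration tool is the scalar Bernstein inequality. The statement as printed is false, because it omits lower bounds on the sample size and the tuning constant; we give counterexamples. With these bounds restored, we obtain the full conclusion under the original distributional assumptions, with a smaller constant and a higher probability. The proof compares the objective at two points of each ray and writes each direction as the mean of a random element of a fixed finite set.

**Keywords:** high dimension; multicategory classification; DWD; sparse group lasso; $L_2$-consistency; Maurey's empirical method

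## 1. Introduction

Distance weighted discrimination (DWD) is a large-margin classifier designed for data with more variables than observations [1]. Its generalized and multicategory forms are studied in [2,3]. Su et al. [4] combined the multicategory loss with the sparse group lasso penalty [5]. Their main result [4, Theorem 2] concerns $N$ observations, $p$ variables, $K$ classes, and a true parameter with $s_e$ nonzero slopes in $s_g$ groups. For $\lambda=c_0\sqrt{\log(pK)/N}$, it asserts that

$$\|\hat\vartheta-\vartheta^*\|_2\le\Big\{C_1\sqrt{s_e+K}+C_2\sqrt{s_g+1}\Big\}\sqrt{\frac{\log(pK)}N}\tag{1}$$

with probability at least $1-2(Kp)^{2(s_e+K)(1-c_3^2)}$. In the notation of Section 2,

$$C_1=2\varsigma_3^{-2}\{c_0\tau+(\sqrt2+2c_3)\varsigma_2\},\qquad C_2=2\varsigma_3^{-2}c_0(1-\tau).$$

The argument in [4] is related to those of [6,7]. It uses a tail bound for quadratic forms, distributional derivatives, a covering of the sparse vectors, and a decomposition of the error into sparse blocks. It also has gaps. The sum of the block norms is replaced by the norm of the sum, a bound for a fixed base point is used at random base points, a Taylor remainder is dropped, and the failure probability of the gradient bound is not counted.

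The shortest rigorous route that we know to bounds of this type localizes by convexity and then controls the supremum of an empirical process. That step uses either symmetrization, contraction and concentration of suprema [8,9], or chaining and Gaussian widths [10,11]. The closest general result is [11, Theorem 1]. It assumes a local Bernstein condition and a sparsity equation, which would still have to be verified here, and it does not give the constants in (1).

This paper makes three contributions. First, we replace these tools by one elementary lemma, which handles both the gradient and the curvature of the loss. Second, we compare the objective at two nonzero points of each ray from $\vartheta^*$. This leaves room to absorb every remainder, and it removes the term containing $\varsigma_2$ from $C_1$. Third, we identify the conditions missing from (1) and show that they cannot be omitted.

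Several ideas are borrowed. Random sparsification is due to Maurey [12]. It is applied to restricted eigenvalues in [13,14] and to smooth losses in [15]. Closest to our lemma are [16,17], which combine an unbiased random discretization with a second-order expansion to bound the risk of penalized likelihood estimators. Localization by convexity is standard [8,11,18]. It is known from [19] that exponentially small failure probabilities do not require $\lambda$ to dominate the gradient.

Section 2 gives the model and the results, and Section 3 gives the counterexamples. The proofs are in Appendix A.

## 2. Methodology

### 2.1. Model Setup

Let $(y_i,X_i)$, $i\le N$, be i.i.d. copies of $(y,X)$, where $y\in\{1,\dots,K\}$, $K\ge2$ and $X=(x_1,\dots,x_p)$. We write $\mathbb E_N$ for the sample mean. Put $x_0=1$ and $d=K(p+1)$, and define $W\in\mathbb R^d$ by

$$W_{jk}=x_j\mathbb 1\{y=k\},\qquad 0\le j\le p,\quad 1\le k\le K.$$

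A vector $\vartheta\in\mathbb R^d$ has groups $\vartheta_j=(\vartheta_{j1},\dots,\vartheta_{jK})$, and $\vartheta_0$ holds the intercepts. For $q>0$ and $Q=q/(q+1)$, the DWD loss is

$$\phi(t)=1-t\quad(t\le Q),\qquad \phi(t)=(1-Q)(Q/t)^q\quad(t>Q).$$

Given $\tau\in[0,1]$, the estimator $\hat\vartheta$ minimizes the convex function

$$F(\vartheta)=\mathbb E_N\,\phi(\langle W,\vartheta\rangle)+\lambda\sum_{j=1}^p\big\{\tau\|\vartheta_j\|_1+(1-\tau)\|\vartheta_j\|_2\big\}$$

over the subspace $\mathscr C=\{\vartheta:\sum_k\vartheta_{jk}=0\text{ for all }j\}$.

### 2.2. Population MgDWD

The derivative $\phi'$ takes values in $[-1,0)$ and is an indefinite integral of

$$\phi''(t):=L_q(Q/t)^{q+2}\,\mathbb 1\{t>Q\},\qquad L_q=(q+1)^2/q.$$

Thus $0\le\phi''\le L_q$, and $\phi''$ is Lipschitz on $(Q,\infty)$ with constant $L_q'=(q+2)L_q/Q\ge L_q$. For $0<\rho\le1$ and all real $x,t$,

$$\phi''(x+t)\ge\phi''(x)-L_q\mathbb 1\{Q<x\le Q+\rho\}-L_q'|t|/\rho.\tag{2}$$

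Indeed, the right side is nonpositive unless $x>Q+\rho$ and $|t|<\rho$, and in that case the Lipschitz bound applies.

Let $\vartheta^*$ minimize $\mathbb E\phi(\langle W,\vartheta\rangle)$ over $\mathscr C$. The true margin, the empirical gradient and the population Hessian of [4] are

$$M=\langle W,\vartheta^*\rangle,\qquad S=\mathbb E_N\{\phi'(M)W\},\qquad H=\mathbb E\{\phi''(M)WW^\top\}.$$

Since $\phi'$ is bounded, we may differentiate under the expectation. This gives $\mathbb E\langle S,u\rangle=0$ for $u\in\mathscr C$.

### 2.3. Estimator Consistency

We use the three assumptions of [4].

**(A1)** $X$ has mean zero and covariance $\Sigma$ with largest eigenvalue $\varsigma_1^2$, and $\mathbb E\exp(\gamma^\top\Sigma^{-1/2}X)\le\exp(\kappa^2\|\gamma\|_2^2/2)$ for all $\gamma$.

**(A2)** Exactly $s_e$ of the slopes $\vartheta^*_{jk}$, $j\ge1$, and exactly $s_g$ of the groups $\vartheta^*_j$, $j\ge1$, are nonzero.

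Let $\mathscr E_+$ and $\mathscr G_+$ index these coordinates and groups together with the intercepts. Put

$$s=s_e+K,\qquad g=s_g+1,\qquad \omega=\tau\sqrt s+(1-\tau)\sqrt g,\qquad \ell=\log(pK),$$

$$P_{\rm in}(u)=\tau\|u_{\mathscr E_+}\|_1+(1-\tau)\sum_{j\in\mathscr G_+}\|u_j\|_2.$$

Define $P_{\rm out}$ in the same way with the complementary index sets, and let $P=P_{\rm in}+P_{\rm out}$. Since $g\le s\le Kg$, the Cauchy–Schwarz inequality gives

$$\sqrt g\le\omega\le\sqrt s\le\sqrt{Kg},\qquad P_{\rm in}(u)\le\omega\|u\|_2,\qquad\|u\|_1\le\sqrt K\,P(u).\tag{3}$$

Fix $c>1$ and set

$$\psi(u)=\frac{(1-1/c)P_{\rm out}(u)-(1+1/c)P_{\rm in}(u)}{\omega}.$$

**(A3)** For some $\varsigma_3>0$, we have $u^\top Hu\ge\varsigma_3^2\|u\|_2^2$ on the cone $\mathscr U=\{u:\psi(u)\le0\}$.

The choice $c=c_0$ gives the cone of [4]. There, (A3) also introduces the largest $s$-sparse eigenvalue $\varsigma_2^2$ of $\mathbb E_NWW^\top$, which we do not need.

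We record two consequences of the assumptions. Applying (A3) to the $k$-th intercept direction gives $\varsigma_3^2\le L_q\Pr\{y=k\}$, so

$$K\le L_q/\varsigma_3^2.\tag{4}$$

With $\sigma^2=4(1+\kappa^2\varsigma_1^2)$, (A1) gives

$$\mathbb E\exp(\langle W,v\rangle^2/\sigma^2)\le2\qquad\text{for }\|v\|_2\le1.\tag{5}$$

To see this, let $\xi=\langle X,\gamma\rangle$ with $\|\gamma\|_2=1$. Averaging $\mathbb Ee^{t\xi}\le e^{t^2\kappa^2\varsigma_1^2/2}$ over $t\sim N(0,2/\sigma^2)$ yields $\mathbb Ee^{(1+\xi^2)/\sigma^2}\le e^{1/4}\sqrt2<2$. For a unit vector $v$, we have $\langle W,v\rangle^2\le\sum_k(\sum_jx_jv_{jk})^2$. By Cauchy–Schwarz, this is at most a convex combination of variables of the form $1+\xi^2$, and Jensen's inequality gives (5). In particular, $\mathbb E\langle W,v\rangle^4\le2\sigma^4$ and $\|H\|_{\rm op}\le L_q\sigma^2$.

The first lemma is the only uniform deviation bound that we need.

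**Lemma 1.** *Assume (A1). Let $f(z)=f(W,z)$ be measurable and, as a function of $z\in\mathbb R$, satisfy $f(0)=0$ and $|f'(0)|\le1$ and have a $\Gamma$-Lipschitz derivative. Let $R>0$, and let $m$ be an integer with $R^2\le m\le N/\ell$. With probability at least $1-(Kp)^{-2m}$, every $u$ with $\|u\|_2\le1$ and $\|u\|_1\le R$ satisfies*

$$\big|(\mathbb E_N-\mathbb E)f(\langle W,u\rangle)\big|\le\frac{8\Gamma\sigma^2R^2}m+42(1+\Gamma)\sigma^2\sqrt{\frac{m\ell}N}.$$

The second lemma extends (A3) slightly beyond its cone.

**Lemma 2.** *Assume (A1)–(A3). If $\|u\|_2=1$, $0<t\le1$ and $\psi(u)\le t^2/(3\sqrt K)$, then $u^\top Hu\ge\varsigma_3^2-3L_q\sigma^2t$.*

The proof in [4] works throughout on the event that $\lambda/c$ dominates the gradient, with $c=c_0$. We denote this event by

$$\Omega=\big\{|\langle S,u\rangle|\le(\lambda/c)P(u)\text{ for all }u\in\mathscr C\big\}.$$

**Theorem 1.** *Assume (A1)–(A3), and let $c_3>1$ and $\lambda=c_0\sqrt{\ell/N}$. There is a constant $A$, depending only on $q$, $\kappa\varsigma_1$, $\varsigma_3$, $c_3$ and $\min\{c,2\}$, with the following property. Choose $\rho\in(0,1]$ with $\Pr\{Q<M\le Q+\rho\}\le1/A$, and suppose that*

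$$N\ge A\,(1+c_0^2/\rho^2)\,(s_e+K)\log(pK).\tag{6}$$

*(i) If $c_0\ge A$, then with probability at least $1-2(Kp)^{-2c_3^2(s_e+K)}$, a minimizer $\hat\vartheta$ exists and every minimizer satisfies*

$$\|\hat\vartheta-\vartheta^*\|_2\le\frac{2c_0}{\varsigma_3^2}\Big\{\tau\sqrt{s_e+K}+(1-\tau)\sqrt{s_g+1}\Big\}\sqrt{\frac{\log(pK)}N}.\tag{7}$$

*(ii) For every $c_0>0$, the probability that $\Omega$ occurs and this conclusion fails is at most $2(Kp)^{-2c_3^2(s_e+K)}$.*

**Remark 1.** *Bound (7) is (1) with the term containing $\varsigma_2$ deleted, and the failure probability is smaller by the factor $(Kp)^{-2s}$. Part (i) therefore gives the whole conclusion of [4, Theorem 2]. Part (ii) covers every $c_0$ on the event used in [4]. Condition (6) and the threshold $c_0\ge A$ do not appear in [4], and Section 3 shows that the statement fails without conditions of this kind. We do not optimize $A$.*

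**Remark 2.** *A suitable $\rho$ exists for every distribution, because $(Q,Q+\rho]$ decreases to the empty set as $\rho\downarrow0$. If $M$ has a density bounded by $D$, then $\rho=\min\{1,1/(AD)\}$ works. For fixed $c_0$ and $\rho$, condition (6) holds as soon as $s\log(pK)/N$ is small. Thus the ultra-high dimensional range is retained.*

## 3. Counterexamples

Nothing in this section is used in the proof of Theorem 1.

### 3.1. The Sample Size

Take any model satisfying (A1)–(A3), and put $\pi_K=\Pr\{y=K\}$. With probability $(1-\pi_K)^N$, class $K$ is absent from the sample. Take all slopes equal to zero and $\vartheta_0=(t,\dots,t,-(K-1)t)$. On that event $F=\phi(t)\to0$ as $t\to\infty$, while $F>0$ everywhere. So there is no minimizer, and every minimizing sequence is unbounded.

The claim (1) therefore forces $(1-\pi_K)^N\le2(Kp)^{2s(1-c_3^2)}$. This fails for large $c_3$, and it requires $N$ to be at least of order $(c_3^2-1)s\ell$.

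### 3.2. The Tuning Constant

In the next two examples $K=p=2$ and the classes are equally likely. Put $\zeta=1$ if $y=1$ and $\zeta=-1$ otherwise. Let $X=\zeta U$, where $U$ is bounded and independent of $\zeta$. A point of $\mathscr C$ is determined by its class-one coefficients $\theta=(a,b_1,b_2)$. Its margin is $\zeta a+\langle b,U\rangle$, and its penalty is $\lambda'\|b\|_1$ with $\lambda\le\lambda'\le2\lambda$.

Up to signs of coordinates, both blocks of $H$ equal $G/2$, where $G=\mathbb E\{\phi''(M)(1,U)(1,U)^\top\}$. We write $\partial(\theta)$ for the derivative of the empirical loss in $b_2$.

Let $T$ have a continuous density supported in $\{1\le|t|\le2\}$, with $\mathbb ET>0$ and $\Pr\{T<0\}>0$. Then $\mathbb E\phi(bT)$ has a minimizer $b^\circ>0$. Moreover $\Pr\{b^\circ T>Q\}>0$, since otherwise the derivative at $b^\circ$ would be $-\mathbb ET$.

Fix any $c=c_0>1$. Let $\xi$ be independent of $T$, with a continuous symmetric density supported in $[-1,1]$. For $0<\eta\le1$, put $U=(T,\xi)$ if $T<0$ and $U=(T,\eta\xi)$ if $T>0$. Then $\theta^*=(0,b^\circ,0)$, and $G$ is the direct sum of a fixed positive definite $2\times2$ matrix and a positive number. On $\mathscr U$, the norm of group 2 is at most a fixed multiple of the norm of groups 0 and 1. Hence (A1)–(A3) hold with constants independent of $\eta$. The radius in (1) is therefore at most $D/\sqrt N$, with $D\ge1$ independent of $\eta$.

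Choose $\eta=1/(3L_qD)$ and suppose that (1) holds. Each margin then moves by at most $3D/\sqrt N$, so for large $N$ those with $T<0$ stay below $Q$. Hence $|\partial(\hat\theta)-\partial(\theta^*)|\le1/\sqrt N$. Optimality gives $|\partial(\hat\theta)|\le2\lambda$, and so

$$\sqrt N\,|\partial(\theta^*)|\le2c_0\sqrt{\log4}+1.$$

But $\sqrt N\,\partial(\theta^*)$ has a centered normal limit with variance at least $\Pr\{T<0\}\,\mathbb E\xi^2$. The limiting failure probability is thus bounded below by a positive number independent of $c_3$. For large $c_3$, this contradicts (1) at all large $N$. In particular, the threshold on $c_0$ in [4], which does not involve $c_3$, is insufficient.

### 3.3. The Margin Distribution

For $N\ge8$, let $U=(T,0)$ with probability $1/2$, and let $U=(0,\pm1)$ with probabilities $1/4\pm1/N$. Then

$$\theta^*=\Big(0,\ b^\circ,\ Q\big(\tfrac{N+4}{N-4}\big)^{1/(q+1)}\Big),$$

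and $G$ is bounded below by a fixed positive definite matrix. So (A1)–(A3) hold uniformly in $N$, and the radius in (1) tends to zero for any fixed $c_0$ and $c_3$.

Let $n_\pm$ count the observations with $U=(0,\pm1)$. If $\|\hat\vartheta-\vartheta^*\|_2\le Q/2$, then $\hat b_2>0$, and the observations with $U=(0,-1)$ have margins below $Q$. Optimality gives

$$-\lambda'=\partial(\hat\theta)\ge(n_--n_+)/N,$$

so $n_+>n_-$. The probability of this event tends to $1/2$. Thus the estimator is not even consistent along this sequence of models. The required sample size must depend on the distribution beyond the constants in (A1)–(A3), as it does in (6) through $\rho$.

## Appendix A. Proofs

We use Bernstein's inequality in the following form. If $\xi$ is a function of one observation and $\mathbb Ee^{|\xi|/b}\le2$, then for $x>0$,

$$\Pr\big\{|(\mathbb E_N-\mathbb E)\xi|>b\,(2\sqrt{x/N}+x/N)\big\}\le2e^{-x}.\tag{8}$$

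This is [20, Theorem 2.10] with variance factor $2Nb^2$ and scale $b$, since $\mathbb E|\xi|^k\le k!\,b^k$.

### Appendix A.1. Proof of Lemma 1

**Proof.** Index the coordinates by $l\le d$, with basis vectors $e_l$. Let $\mathscr N$ be the set of averages of $m$ vectors from $\{0,\pm Re_1,\dots,\pm Re_d\}$. Then $|\mathscr N|\le(2d+1)^m\le(Kp)^{4m}$.

We have $|f(z)|\le(1+\Gamma)(1+z^2)/2$. By (5), inequality (8) therefore applies to $f(\langle W,v\rangle)$ with $b=(1+\Gamma)\sigma^2(1+\|v\|_2^2)$. It also applies to $W_l^2$ with $b=\sigma^2$. Take $x=8m\ell$, so that $2\sqrt{x/N}+x/N\le14\sqrt{m\ell/N}\le14$. By a union bound, outside an event of probability at most $4(Kp)^{-4m}\le(Kp)^{-2m}$, all $v\in\mathscr N$ and $l\le d$ satisfy

$$\big|(\mathbb E_N-\mathbb E)f(\langle W,v\rangle)\big|\le14(1+\Gamma)\sigma^2(1+\|v\|_2^2)\sqrt{\frac{m\ell}N},\qquad(\mathbb E_N+\mathbb E)W_l^2\le16\sigma^2.\tag{9}$$

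Fix a sample satisfying (9) and a vector $u$ as in the lemma. Draw $m$ independent vectors, each equal to $R\,\mathrm{sign}(u_l)e_l$ with probability $|u_l|/R$ and to $0$ with the remaining probability. Let $V\in\mathscr N$ be their average, and let $\mathbb E_V$ denote expectation over this draw. Then

$$\mathbb E_VV=u,\qquad\mathbb E_V\|V\|_2^2\le1+\frac{R^2}m\le2,\qquad\mathbb E_V\langle W,V-u\rangle^2\le\frac Rm\sum_l|u_l|W_l^2.$$

Expand $f$ about $\langle W,u\rangle$. The linear term has $\mathbb E_V$-mean zero, so for every $W$,

$$\big|f(\langle W,u\rangle)-\mathbb E_Vf(\langle W,V\rangle)\big|\le\frac{\Gamma R}{2m}\sum_l|u_l|W_l^2.$$

Consequently,

$$\big|(\mathbb E_N-\mathbb E)f(\langle W,u\rangle)\big|\le\frac{\Gamma R}{2m}\sum_l|u_l|\,(\mathbb E_N+\mathbb E)W_l^2+\mathbb E_V\big|(\mathbb E_N-\mathbb E)f(\langle W,V\rangle)\big|,$$

and (9) gives the result. □

### Appendix A.2. Proof of Lemma 2

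**Proof.** In each of the $g$ groups in $\mathscr G_+$, choose one coordinate in $\mathscr E_+$. Increase the absolute value of each chosen coordinate of $u$ by $t/\sqrt g$, and call the result $u'$. Then $\|u'-u\|_2=t$, $\|u'\|_2\ge1$ and $P_{\rm out}(u')=P_{\rm out}(u)$.

The norm $\|u_{\mathscr E_+}\|_1$ grows by $t\sqrt g$. With $x=\sum_{j\in\mathscr G_+}\|u_j\|_2\le\sqrt g$, the triangle inequality in $\mathbb R^2$ gives

$$\sum_{j\in\mathscr G_+}\|u_j'\|_2\ge\sum_{j\in\mathscr G_+}\sqrt{\|u_j\|_2^2+t^2/g}\ge\sqrt{x^2+t^2g}\ge x+\frac{t^2\sqrt g}3.$$

So $P_{\rm in}$ grows by at least $t^2\sqrt g/3\ge\omega t^2/(3\sqrt K)$, and $\psi(u')\le0$. By (A3),

$$\varsigma_3^2\le u'^\top Hu'\le u^\top Hu+3t\|H\|_{\rm op}\le u^\top Hu+3L_q\sigma^2t.\qquad\square$$

### Appendix A.3. Proof of Theorem 1

**Proof.** Constants below, including the generic $C$, depend only on the five quantities listed in the theorem. They are fixed before $A$. By (4), $K$ is bounded by such a constant. Put

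$$r=\frac{2\lambda\omega}{\varsigma_3^2},\qquad\beta=1-\frac1{\min\{c,2\}},\qquad\alpha=1-\frac\beta2,\qquad\nu(u)=\max\Big\{\|u\|_2,\ \frac{\beta P_{\rm out}(u)}{3\omega}\Big\}.$$

Here $r$ is the right side of (7), and $\nu$ is a norm. It suffices to show that

$$F(\vartheta^*+ru)>F(\vartheta^*+\alpha ru)\qquad\text{for all }u\in\mathscr C\text{ with }\nu(u)=1.\tag{10}$$

Indeed, convexity then gives $F(\vartheta^*+tu)>F(\vartheta^*+\alpha ru)$ for all $t\ge r$. So the minimum over $\mathscr C$ is attained, and only within the compact ball $\nu(\vartheta-\vartheta^*)\le r$. From now on, $u$ is as in (10).

*Step 1: expansion.* Define

$$f(z)=\frac{\phi(M+rz)-\phi(M+\alpha rz)-(1-\alpha)r\phi'(M)z}{(1-\alpha)r^2}=\frac{z^2}{1-\alpha}\int_\alpha^1\!\!\int_0^t\phi''(M+t'rz)\,dt'\,dt.$$

By the triangle inequality, the penalty at $\vartheta^*+ru$ minus the penalty at $\vartheta^*+\alpha ru$ is at least $(1-\alpha)r\lambda\{P_{\rm out}(u)-P_{\rm in}(u)\}$. Since $P_{\rm out}-P_{\rm in}=\omega\psi+P/c$, we get

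$$\frac{F(\vartheta^*+ru)-F(\vartheta^*+\alpha ru)}{(1-\alpha)r^2}\ge\mathbb E_Nf(\langle W,u\rangle)+\frac{\varsigma_3^2}2\psi(u)+\frac{\langle S,u\rangle+\lambda P(u)/c}r.\tag{11}$$

The normalized double integral has total mass $(1+\alpha)/2=1-\beta/4$, and (6) gives $r/\rho\le C/\sqrt A$. With $z=\langle W,u\rangle$, inequality (2), Cauchy–Schwarz and $\mathbb Ez^4\le2\sigma^4$ give

$$\begin{aligned}\mathbb Ef(z)&\ge(1-\beta/4)\,u^\top Hu-L_q\mathbb E\big[z^2\mathbb 1\{Q<M\le Q+\rho\}\big]-L_q'(r/\rho)\,\mathbb E|z|^3\\&\ge(1-\beta/4)\,u^\top Hu-C/\sqrt A.\end{aligned}\tag{12}$$

*Step 2: the main term.* We claim that there is a constant $\varepsilon>0$ with

$$(1-\beta/4)\,u^\top Hu+\varsigma_3^2\psi(u)/2\ge2\varepsilon.\tag{13}$$

By Lemma 2, there is a constant $\eta\in(0,1)$ such that $u^\top Hu\ge(1-\beta/8)\varsigma_3^2$ whenever $\|u\|_2=1$ and $\psi(u)\le\eta$. If $\psi(u)>\eta$, the left side of (13) is at least $\eta\varsigma_3^2/2$, because $H\succeq0$.

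If $\psi(u)\le\eta$, then $\|u\|_2=1$, since the alternative $P_{\rm out}(u)=3\omega/\beta$ would give $\psi(u)\ge3-2=1$. Also $\psi(u)\ge-(2-\beta)$ by (3). The left side of (13) is then at least

$$\varsigma_3^2\big\{(1-\beta/4)(1-\beta/8)-(1-\beta/2)\big\}\ge\beta\varsigma_3^2/8.$$

This proves the claim.

*Step 3: the random terms.* By (3), $\|u\|_1\le R:=4\sqrt{Ks}/\beta$. We have $f(0)=f'(0)=0$, and $f'$ is Lipschitz with constant $\Gamma=2L_q/\beta$. Take $m=A_0s$, where the integer constant $A_0\ge c_3^2$ is so large that $m\ge R^2$ and $8\Gamma\sigma^2R^2/m\le\varepsilon$. If $A\ge A_0$, then (6) gives $m\le N/\ell$.

Apply Lemma 1 to $f$, and again to the linear function $z\mapsto\phi'(M)z$ with $\Gamma=0$. With probability at least $1-2(Kp)^{-2c_3^2s}$, simultaneously for all $u$,

$$\big|(\mathbb E_N-\mathbb E)f(\langle W,u\rangle)\big|\le\varepsilon+\frac C{\sqrt A},\qquad\frac{|\langle S,u\rangle|}r\le\frac{42\sigma^2}r\sqrt{\frac{m\ell}N}\le\frac C{c_0}.\tag{14}$$

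The second bound uses $\mathbb E\langle S,u\rangle=0$ and $\omega\ge\sqrt{s/K}$.

On this event, (12)–(14) show that the right side of (11) is at least

$$\varepsilon-C/\sqrt A-C/c_0.$$

For a large enough constant $A$ and $c_0\ge A$, this is positive. That proves (10), and hence (i). On $\Omega$, the last term of (11) is nonnegative, so the term $C/c_0$ can be omitted for every $c_0$. That proves (ii). □
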